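\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Integrality Gap $1+\epsilon$ for Multidimensional Knapsack\\ from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pritchard used disjunctive programming to show that packing and covering integer programs with a fixed number $k$ of constraints have polynomial-sized LP relaxations with integrality gap $1+\epsilon$. This note gives a two-paragraph proof that treats packing and covering together and allows arbitrary upper bounds. It uses no disjunctive programming and no extra variables: the LP is the na\"ive relaxation plus one inequality, computed in polynomial time. For packing, a separate short argument gives an LP that is independent of the objective, and lowers the size of such an LP from $kn^{O(k^2/\epsilon)}$ to $n^{O(k/\epsilon)}$.
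\end{abstract}

\section{Introduction}
In a \emph{$k$-dimensional knapsack problem} we choose from $n$ kinds of items. Item $i$ comes in $d_i$ copies, and each copy has a value $c_i$ and a vector $A_i$ of $k$ weights. In the \emph{packing version} we seek the most valuable selection whose total weight is at most a given vector $b$. In the \emph{covering version} we seek the cheapest selection whose total weight is at least $b$. Let $A$ be the matrix with columns $A_i$, and put
\[
K=\{x\in\R^n \mid 0\le x\le d,\ Ax\le b\}
\qquad\text{(resp.~with $Ax\ge b$).}
\]
The problem $\cP$ is to maximize (resp.~minimize) $cx$ over the \emph{solutions}, meaning the integral points of $K$. Optimizing over all of $K$ is the \emph{na\"ive LP}. Here $A,b,d$ are non-negative and integral, except that $d_i=+\infty$ is allowed, and $c$ is non-negative and rational. We take $0<\epsilon<1$. We also assume that $\cP$ has a finite optimum; otherwise $\cP$ and the na\"ive LP are both unbounded or both infeasible.

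A \emph{relaxation} of $\cP$ is an LP with objective $cx$, possibly with extra variables, whose projection onto $x$ has exactly the solutions of $\cP$ as its integral points. Pritchard's main theorem~\cite[Theorem~1]{Pr10} says that for fixed $k$ and $\epsilon$ there is a polynomial-sized relaxation whose optimum is within a factor $1\pm\epsilon$ of $\OPT(\cP)$. His LP has $n^{O(k/\epsilon)}$ variables and can be built in polynomial time. We prove the theorem in the following stronger form.

\begin{theorem}\label{thm:main}
Fix $k$ and $\epsilon$. For any $k$-dimensional packing (resp.~covering) instance $\cP$, one can compute in polynomial time a number $U$ such that adding the inequality $cx\le U$ (resp.~$cx\ge U$) to the na\"ive LP gives a relaxation $\cL$ of $\cP$ with
\[
\OPT(\cP)\ge(1-\epsilon)\OPT(\cL)\qquad\text{(resp.~}\OPT(\cP)\le(1+\epsilon)\OPT(\cL)\text{).}
\]
\end{theorem}

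Mere existence would be immediate from $U=\OPT(\cP)$, but that number is NP-hard to compute. The substance is the polynomial-time construction, which we prove from scratch. The only outside fact used is that a feasible, bounded rational LP in non-negative variables has an optimal extreme point, and that one can be found in polynomial time~\cite{Sch86}.

The proof in~\cite{Pr10} defines a residual instance for each guess of the most valuable items. It merges their LPs using Balas's formulation for a union of polyhedra~\cite{Ba79}, and then argues that an extreme point of the merged LP comes from a single guess. Our observation is that the merging and its analysis can be dropped, because a single number carries all that is needed from the separate LPs. We also describe the guesses by a value threshold inside $K$. This removes the residual instances, the tie-breaking order, and the special definitions for small guesses and for covering.

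The paper~\cite{Pr10} contains two further results, and we recover both. First, its LP can be rounded coordinate by coordinate at an optimal extreme point. With $n$ inequalities in place of one, we get this at every optimal point (Proposition~\ref{prop:round}). Second, for packing it gives an LP that does not involve $c$, of stated size $kn^{O(k^2/\epsilon)}$. We obtain a smaller one.

\begin{theorem}\label{thm:indep}
Fix $k$ and $\epsilon$. From the data $A,b,d$ of a packing instance one can build, in polynomial time, a system with $n^{O(k/\epsilon)}$ variables and constraints that for every $c$ is a relaxation $\cL$ of $\cP$ with $\OPT(\cP)\ge(1-\epsilon)\OPT(\cL)$.
\end{theorem}

\subsection{Related Work}
Van Vyve and Wolsey~\cite{VW06} asked for small approximate formulations of knapsack. For $k=1$, Bienstock~\cite{Bi08} gave one for packing that is independent of $c$, and Bienstock and McClosky~\cite{BM12} gave one for covering that depends on $c$. These constructions are disjunctive, as are Pritchard's and the recent mixed-integer variant of Grobben, Moura and Yaman~\cite{GMY25}.

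Neither ingredient of Theorem~\ref{thm:main} is new. Guessing the most valuable items and then rounding an extreme point is the approximation scheme of Chandra, Hirschberg and Wong~\cite{CHW76} and Frieze and Clarke~\cite{FC84}; it is also the first half of~\cite{Pr10}. Using a bound on the objective as a constraint is folklore. Karlin, Mathieu and Nguyen~\cite{KMN10} and Chlamt\'a\v{c}, Friggstad and Georgiou~\cite{CFG12} discuss a version of it for lift-and-project hierarchies. Our contribution is to point out that these two ingredients already prove the whole theorem, and to give a short uniform argument.

In Theorem~\ref{thm:indep}, the idea of guessing the heaviest items and discarding a few to restore feasibility comes from~\cite{Bi08,Pr10}. We combine it with a dynamic program over rounded weights, written as a flow LP in the standard way~\cite{Ka11}. Bringmann, Kulik and W\k{e}grzycki~\cite{BKW26} recently used a dynamic program over rounded weights to speed up the approximation scheme; their guesses depend on $c$. Extra variables cannot be avoided in Theorem~\ref{thm:indep}, by a result of Faenza and Sanit\`a~\cite{FS15}.

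\subsection{Overview}
Section~\ref{sec:main} is the complete proof of Theorem~\ref{thm:main}, and hence of Pritchard's main theorem. Sections~\ref{sec:round} and~\ref{sec:indep} treat the two further results and are not needed for it. Throughout, we regard a non-negative integral vector as a multiset of copies of items.

\section{Filtering and One Inequality}\label{sec:main}
Let $\gamma=\lceil k/\epsilon\rceil$. A \emph{guess} is a multiset $g$ of at most $\gamma$ copies, so there are at most $(n+1)^\gamma$ guesses. For each guess define the polyhedron
\[
K_g=\{x\in K \mid x\ge g,\ \text{ and } x_i=g_i \text{ whenever } c_i>cg/\gamma\}.
\]
Find an optimal extreme point of each non-empty $K_g$. Let $x^*$ be the best of these points, and set $U=cx^*$. This takes polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The inequality is valid.} Given a solution $x$, let $g$ consist of its $\gamma$ most valuable copies, or all of them if it has fewer. Any copy left over is worth no more than the average $cg/\gamma$ of the copies taken. So $x\in K_g$. This shows that $x^*$ exists and that $cx\le U$ (resp.~$cx\ge U$). Hence $\cL$ is a relaxation, and $\OPT(\cL)=U$ since $x^*$ is feasible for it.

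\emph{The gap is small.} Let $x^*$ be an extreme point of $K_g$, and let $F=\{i \mid x^*_i\notin\Z\}$. For $i\in F$ we have $g_i<x^*_i<d_i$, and therefore $c_i\le cg/\gamma\le U/\gamma$. If $|F|>k$, then $Av=0$ for some non-zero $v$ supported on $F$, and both $x^*\pm tv$ lie in $K_g$ for small $t>0$, contradicting extremality. So $|F|\le k$ and
\[
\sum_{i\in F}c_i\le kU/\gamma\le\epsilon U.
\]
Because $A\ge0$ and $d$ is integral, rounding $x^*$ down (resp.~up) gives a solution. Its value is at least $(1-\epsilon)U$ (resp.~at most $(1+\epsilon)U$).
\end{proof}

\section{Rounding Every Optimal Point}\label{sec:round}
The proof above supplies one optimal point of $\cL$ that rounds well. To make all optimal points round well, we move $x^*$ slightly past every solution and tilt the inequality about the new point.

\begin{prop}\label{prop:round}
Fix $k$ and $\epsilon$. One can build in polynomial time a relaxation of $\cP$, with no extra variables and $n$ more constraints than the na\"ive LP, such that rounding any optimal point $x$ down (resp.~up) gives a solution of value at least $(1-\epsilon)cx$ (resp.~at most $(1+\epsilon)cx$).
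\end{prop}

\begin{proof}
Compute $x^*$ and $U$ as in Section~\ref{sec:main}, with $\epsilon/2$ in place of $\epsilon$. Let $\delta=\min\{\epsilon/4,\,1/(M+1)\}$, where $M$ is the largest finite entry of $b$ and $d$. Define
\[
\begin{array}{llll}
\text{packing:} & z=(1+\delta)x^*, & u_i=c_i(z_i-x_i), & K'=\{x\mid 0\le x\le(1+\delta)d,\ Ax\le(1+\delta)b\};\\[2pt]
\text{covering:} & z=(1-\delta)x^*, & u_i=c_i(x_i-z_i), & K'=\{x\mid 0\le x\le d,\ Ax\ge(1-\delta)b\}.
\end{array}
\]
Since $\delta M<1$, the sets $K'$ and $K$ have the same integral points. Put $s=\sum_i u_i$, which measures how much worse $x$ is than $z$. The LP is
\[
x\in K',\qquad s\ge\tfrac{\delta}{2}\,u_i\quad(i=1,\dots,n).
\]
Every solution $x$ is feasible for it. For packing, $cx\le U$ gives $s\ge\delta U\ge\frac\delta2 cz\ge\frac\delta2u_i$. For covering, $cx\ge U$ gives $s\ge\delta\,cx\ge\frac\delta2u_i$.

Adding the $n$ new constraints gives $(n-\frac\delta2)s\ge0$, so $s\ge 0$ and the feasible point $z$ is optimal. At any optimal $x$ we therefore have $s=0$. The $u_i$ are then non-positive with sum zero, so $x_i=z_i$ whenever $c_i>0$. Rounding $x$ down (resp.~up) stays in $K'$ and so gives a solution. Finally, in the two versions,
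\begin{align*}
c\lfloor x\rfloor=c\lfloor z\rfloor&\ge c\lfloor x^*\rfloor\ge(1-\tfrac\epsilon2)U\ge(1-\epsilon)(1+\delta)U=(1-\epsilon)cx,\\
c\lceil x\rceil=c\lceil z\rceil&\le c\lceil x^*\rceil\le(1+\tfrac\epsilon2)U\le(1+\epsilon)(1-\delta)U=(1+\epsilon)cx.\qedhere
\end{align*}
\end{proof}

\section{A Packing LP Independent of $c$}\label{sec:indep}
We first handle instances with few copies. The plan is to guess $m$ disjoint groups of heavy copies and to round the other weights down, so finely that discarding any one group repairs the error.

\begin{lemma}\label{lem:flow}
Let $m,N$ be positive integers, and consider a packing instance with $\sum_i d_i\le N$. From $A,b,d$ one can build a linear system of size $(n+1)^{km+1}(N+1)^{O(k)}$ whose projection $Q\subseteq\R^n$ contains every solution and satisfies $(1-\frac1m)cx\le\OPT(\cP)$ for all $x\in Q$ and all $c\ge0$. The time taken is polynomial in this size and the input length.
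\end{lemma}

\begin{proof}
Consider each tuple $H=(h^1,\dots,h^m)$ of multisets, with at most $k$ copies each, whose sum $g$ satisfies $g\le d$. There are at most $(n+1)^{km}$ such tuples. Define $w\in\Z^k$ by $w_j=\min_t(Ah^t)_j$. Let $d^H_i=d_i-g_i$ if $A_i\le w$, and $d^H_i=0$ otherwise. Obtain $\bar A$ from $A$ by rounding the entries of row $j$ down to multiples of $w_j/N$ (to zero if $w_j=0$). Put
\[
S_H=\{g+y\mid y\in\Z^n,\ 0\le y\le d^H,\ Ag+\bar Ay\le b\},
\]
and let $Q$ be the convex hull of the union of the sets $S_H$.

\emph{Every solution $x$ lies in some $S_H$.} For $t=1,\dots,m$ and $j=1,\dots,k$, move into $h^t$ a remaining copy of $x$ whose $j$th weight is largest, as long as copies remain. If a copy of item $i$ is left at the end, then $A_i\le Ah^t$ for every $t$, so $A_i\le w$. Thus $x-g\le d^H$, and $\bar A\le A$ gives $x\in S_H$.

\emph{Every $x=g+y\in S_H$ is nearly a solution.} There are at most $N$ copies in $y$, and rounding lowered the $j$th weight of each by at most $w_j/N$. Hence $Ax\le b+w\le b+Ah^t$, so $x-h^t$ is a solution for every $t$. The least valuable $h^t$ has $ch^t\le cg/m\le cx/m$. This gives $(1-\frac1m)cx\le\OPT(\cP)$, and the bound extends to $Q$ by convexity.

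\emph{The set $Q$ is the projection of a flow polytope.} For each $H$, create a node $(i,\sigma)$ for each $0\le i\le n$ and each value $\sigma$ of $\bar A_1y_1+\dots+\bar A_iy_i$ with $y$ integral and $0\le y\le d^H$. Each $\sigma_j$ is a multiple of $w_j/N$ between $0$ and $Nw_j$, so there are at most $(N^2+1)^k$ nodes for each $i$. For $p=0,\dots,d^H_i$, join $(i-1,\sigma)$ to $(i,\sigma+p\bar A_i)$ by an arc labelled $pe_i$, where $e_i$ is the $i$th unit vector. Use one source and one sink for all $H$. Join the source to $(0,0)$ with label $g$, and join $(n,\sigma)$ to the sink with label $0$ whenever $Ag+\sigma\le b$. The label sums of source--sink paths are exactly the points of the sets $S_H$. In an acyclic graph, the unit source--sink flows are the convex combinations of such paths. So $Q$ is the set of vectors $\sum_a f_a\,\mathrm{label}(a)$ with $f$ a unit flow.
\end{proof}

For arbitrary $d$, we group the copies of each item into lots.

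\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Items with $A_i=0$ and $d_i=\infty$ can be set aside as variables constrained only by $x_i\ge0$. For every other item, lower $d_i$ to the largest number of copies that is feasible on its own. The solutions do not change, and now $c_id_i\le\OPT(\cP)$ for every $c\ge0$.

Let $m=\lceil2/\epsilon\rceil$ and $s_i=\lfloor d_i/(mn)\rfloor+1$. Apply Lemma~\ref{lem:flow}, with $N=mn^2$, to the instance with weights $s_iA_i$, capacity $b$ and upper bounds $\lfloor d_i/s_i\rfloor\le mn$. Using the resulting set $Q$, let $\cL$ have the constraints
\[
x\in K,\qquad q\in Q,\qquad x_i=s_iq_i+r_i,\quad 0\le r_i\le s_i-1\quad(i=1,\dots,n).
\]
Division with remainder shows that every solution extends to a point of $\cL$, and $x\in K$ excludes all other integral $x$. For $n\ge2$ the size is $(n+1)^{km+1}(mn)^{O(k)}=n^{O(k/\epsilon)}$.

Give a lot of item $i$ the value $s_ic_i$. A feasible selection of lots is then a solution of $\cP$ of the same value, so the lemma gives $(1-\frac1m)\sum_i s_ic_iq_i\le\OPT(\cP)$. Also $cr\le\sum_i c_id_i/(mn)\le\OPT(\cP)/m$. Hence every point of $\cL$ satisfies $(1-\frac1m)cx\le(1+\frac1m)\OPT(\cP)$, and the result follows from $\frac{m-1}{m+1}\ge1-\epsilon$.
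\end{proof}

\section{Discussion}
The LP of Theorem~\ref{thm:main} is small because the enumeration happens while it is being built. We solve $n^{O(k/\epsilon)}$ small LPs to obtain $U$, whereas the LP of~\cite{Pr10} is written down directly and leaves that work to the solver. Pritchard asked for an LP for $2$-dimensional packing of size $f(1/\epsilon)\,\mathrm{poly}(n)$. Theorem~\ref{thm:main} meets this bound for size, but not for construction time. Meeting it for time as well would approximate the optimal value in time $f(1/\epsilon)$ times a polynomial, which the reduction of Kulik and Shachnai~\cite{KS10} rules out unless $\mathsf{FPT}=\mathsf{W[1]}$.

We have not resolved the other question in~\cite{Pr10}, which asks for a covering analogue of Theorem~\ref{thm:indep}. The repair step of Lemma~\ref{lem:flow} would have to add copies rather than discard them, and their cost need not be small compared with $cx$. For $0$-$1$ covering with $k=1$, Bazzi, Fiorini, Huang and Svensson~\cite{BFHS16} obtain integrality gap $2+\epsilon$ with a quasi-polynomial LP that is independent of $c$.

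\end{document}
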